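# Unbiasedness in Least Quantile Regression beyond Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract** Least quantile regression is known to be unbiased under heteroscedasticity if the error is symmetric and unimodal. We show that the slopes stay unbiased for the larger class of two-piece unimodal errors, which may be skewed, and we compute the bias of the intercept. Converses are proved at each single quantile level, for errors that are independent of an atomless design and have no atom at zero. In every linear model with an intercept and a non-constant regressor, the two-piece errors are the only errors of both signs for which no heteroscedasticity biases the slopes. In every non-zero linear model, full unbiasedness under all heteroscedasticity requires a symmetric unimodal error. If the model contains an unbounded regressor, we also find the best constant in the underlying quantile inequality for every such error. This constant controls the distance to the symmetric unimodal distributions.

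**Key words** Least quantile regression – Fisher consistency – Heteroscedasticity – Two-piece distribution – Anderson's inequality – Relative entropy

## 1 Introduction

Least quantile regression [12, 13] fits a function by minimizing the $\alpha$-quantile $q_\alpha$ of the absolute residual. Tasche [14, Theorem 1] proved that it is unbiased, in the sense of a weak Fisher consistency, for a disturbance $H\eta$ with heteroscedasticity factor $H>0$. His inequality reads
$$q_\alpha(|H\eta-Z|)\ \ge\ q_\alpha(H|\eta|). \tag{1}$$
It assumes that $\eta$ is independent of $(Z,H)$ and has a continuous, symmetric, unimodal density, and that $1/H$ and $Z/H$ are integrable. For constant $H$, see also Davies [4]. Continuity and integrability can be removed by applying Anderson's inequality [1] conditionally, and we do not count this as new.

The known positive results for skewed errors give up heteroscedasticity. Lee [9] treats such errors in mode regression under homogeneity. Fasano, Maronna, Sued and Yohai [5, Theorem 1] prove Fisher consistency of the slopes of a class of M- and S-estimators when the disturbance is unimodal and independent of the regressors. Baldauf and Santos Silva [2] show that skewness and heteroscedasticity together make a common robust estimator inconsistent for the parameters of the conditional mean.

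We show that least quantile regression can tolerate both at once, and we determine when. Theorem 1 extends (1) to two-piece unimodal errors: the solution differs from the input function by an explicit constant, whatever $H$ is. Our main result (Theorem 2) says that no other error taking both signs has this property, in any linear model with an intercept and a non-constant regressor. It also settles errors of one sign if some regressor is unbounded. Theorem 3 shows that symmetry and unimodality are necessary for (1) itself to hold for all $H$, and gives the best constant in (1) in models with an unbounded regressor. Theorem 4 makes this necessity quantitative. The converses assume an atomless design and an error without an atom at zero. All results concern the population problem. We end with a comparison to least mean absolute deviation (MAD) and least squares regression.

Two-piece distributions go back to Fechner; see [15] and [6]. It is known that the mode divides all level intervals of such a density in the same ratio (cf. [3]). Theorem 1 is a short consequence of this fact, although I have not found it in the literature. Most of the work lies in the converses.

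## 2 Unbiasedness up to a constant

We use the framework of [14]. Let $(\Omega,\mathcal F,\mathrm P)$ be a probability space, $\mathcal A\subset\mathcal F$ the σ-algebra of explanatory events, and $M$ a linear space of $\mathcal A$-measurable random variables, identified up to null sets. Fix $\alpha\in(0,1)$ and put $q_\alpha(\xi)=\inf\{x:\mathrm P[\xi\le x]\ge\alpha\}$. Then
$$q_\alpha(\xi)\le x\iff \mathrm P[\xi\le x]\ge\alpha .$$
The response is $Y=Z_0+H\eta$, with $Z_0\in M$ and an $\mathcal A$-measurable $H>0$. A *solution* minimizes $q_\alpha(|Y-Z|)$ over $Z\in M$. Since $M$ is linear, we may take $Z_0=0$ in the proofs.

**Definition 1** *The regression is* unbiased *for $(\eta,H)$ if $Z_0$ is a solution. If $1\in M$, it is* slope-unbiased *if $Z_0+b$ is a solution for some $b\in\mathbb R$.*

**Definition 2** *Let $\theta\in[-1,1]$, and let $g$ be a non-increasing probability density on $(0,\infty)$. We call $\eta$* two-piece *with skewness $\theta$ and profile $g$ if it has the density*
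$$f(x)=\tfrac12\,g\Big(\frac{x}{1+\theta}\Big)\ \ (x>0),\qquad f(x)=\tfrac12\,g\Big(\frac{-x}{1-\theta}\Big)\ \ (x<0),$$
*where a piece with vanishing denominator is zero.*

In this case $\mathrm P[\eta>0]=(1+\theta)/2$, and $V=\eta/(\theta+\operatorname{sign}\eta)$ has density $g$. The value $\theta=0$ gives all symmetric unimodal densities. Further examples are the split normal, split $t$, asymmetric Laplace and exponential distributions with mode $0$.

The converses use the following assumption.

**(A)** *$\eta$ is independent of $\mathcal A$, $\mathrm P[\eta=0]=0$, and $\mathrm P$ is atomless on $\mathcal A$.*

The last condition holds as soon as one regressor has a continuous distribution. Some condition at zero is needed, because $\mathrm P[\eta=0]\ge\alpha$ makes (1) trivial. We call $H$ *admissible* if it is $\mathcal A$-measurable with values in a compact subset of $(0,\infty)$. "Unbounded" means not essentially bounded. We write $|I|$ for the length of an interval, and
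$$G(r)=\mathrm P[|\eta|\le r],\qquad \varphi(r,\theta)=\mathrm P[|\eta-\theta r|\le r].$$

## 3 Least Quantile Regression with Two-Piece Errors

**Theorem 1** *Let $\eta$ be two-piece with skewness $\theta$ and profile $g$. Let $(Z,H)$ be independent of $\eta$, with $H>0$, and put $s=q_\alpha(HV)$. Then*
$$q_\alpha(|H\eta-Z|)\ \ge\ s\ =\ q_\alpha(|H\eta-\theta s|). \tag{2}$$
*If $g$ is strictly decreasing on $(0,\infty)$, equality holds only for $Z=\theta s$ a.s.*

**Remark 1**

(i) For $\theta=0$, (2) is (1). In general, if $1\in M$ and $\eta$ is independent of $\mathcal A$, the regression is slope-unbiased for every $H$.

(ii) The bias of the intercept can be removed without knowing $\theta$, $g$ or $H$. Let $g$ be strictly decreasing, and solve the problem at two levels $\alpha_1<\alpha_2$. The minimal values satisfy $s_1<s_2$, since $HV$ has a continuous distribution. The solutions are $\hat Z_j=Z_0+\theta s_j$. Hence
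$$Z_0=\frac{s_2\hat Z_1-s_1\hat Z_2}{s_2-s_1}. \qquad\square$$

*Proof of Theorem 1* For $r>0$ let $J=[(\theta-1)r,(\theta+1)r]$. Almost everywhere, $f\ge g(r)/2$ on $J$ and $f\le g(r)/2$ off $J$. If $I$ is an interval of length $2r$, then $J\setminus I$ and $I\setminus J$ have the same measure. Therefore
$$\mathrm P[\eta\in I]\le \mathrm P[\eta\in J]=\mathrm P[V\le r]. \tag{3}$$
Conditioning on $(Z,H)$ and taking $r=x/H$, we get for all $x>0$
$$\mathrm P[|H\eta-Z|\le x]\ \le\ \mathrm P[HV\le x]\ =\ \mathrm P[|H\eta-\theta x|\le x]. \tag{4}$$
The inequality gives $q_\alpha(|H\eta-Z|)\ge s$ for every $Z$. The equality at $x=s>0$ gives $q_\alpha(|H\eta-\theta s|)\le s$.

If $g$ is strictly decreasing, (3) is strict for every closed $I\ne J$. So $\mathrm P[Z\ne\theta s]>0$ implies $\mathrm P[|H\eta-Z|\le s]<\mathrm P[HV\le s]=\alpha$. $\square$

The converse rests on two lemmas. The first recognizes two-piece errors without any smoothness assumption.

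**Lemma 1** *Let $\mathrm P[\eta=0]=0$ and $|\theta|<1$. If $\varphi(r,\theta')\le\varphi(r,\theta)$ for all $r>0$ and $|\theta'|\le1$, then $\eta$ is two-piece with skewness $\theta$.*

*Proof* Put $p=(1+\theta)/2$, $\bar p=1-p$, and
$$F_+(r)=\mathrm P[0<\eta\le 2pr],\qquad F_-(r)=\mathrm P[-2\bar pr\le\eta<0].$$
For $|t|<r$, the interval $[-2\bar p(r-pt),\,2p(r+\bar pt)]$ contains $0$ and has length $2r$. By hypothesis,
$$F_+(r+\bar pt)+F_-(r-pt)\le F_+(r)+F_-(r).$$
Integrate this against a smooth $\psi\ge0$ with compact support in $(0,\infty)$. It follows that the smooth function
$$t\mapsto\int \big(F_+(r)\psi(r-\bar pt)+F_-(r)\psi(r+pt)\big)\,dr$$
has a local maximum at $0$. Thus
$$\int(pF_--\bar pF_+)\,\psi'=0,\qquad \int(\bar p^2F_++p^2F_-)\,\psi''\le0 .$$
Every test function is a difference of two non-negative ones. The first relation and right-continuity therefore show that $pF_--\bar pF_+$ is constant. Letting $r\downarrow0$, we see that the constant is $0$.

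So $F_+=p\Phi$ and $F_-=\bar p\Phi$, where $\Phi=F_++F_-$. The second relation becomes $p\bar p\int\Phi\psi''\le0$. Hence the right-continuous function $\Phi$ is concave on $(0,\infty)$. As $\Phi(0+)=0$ and $\Phi(\infty)=1$, its derivative is the required profile. $\square$

The second lemma shows that heteroscedasticity can make a few small parts of the design decide the regression.

**Lemma 2** *Assume (A). Let $Z$ be $\mathcal A$-measurable and $\rho>0$, with $\mathrm P[|Z|\le\rho]>\alpha$. Let $z_1,\dots,z_n$ be points, not necessarily distinct, in the support of the distribution of $Z$. For $h_1,\dots,h_n>0$ put*
$$m=\sum_{i=1}^n\mathrm P[|h_i\eta-z_i|\le\rho],\qquad S(b,x)=\sum_{i=1}^n\mathrm P[|h_i\eta-b|\le x].$$
*Then for any $\gamma,x>0$ and $0\le m'<m$ there is an admissible $H$ such that*

*(a) $q_\alpha(|H\eta-Z|)\le\rho+\gamma$;*

*(b) $q_\alpha(|H\eta-b|)>x$ for every $b\in\mathbb R$ with $S(b,x)\le m'$ or $|b|>x+\gamma$.*

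*Proof* Choose $w>0$ such that $nw$ is smaller than $\alpha$, than $\mathrm P[|Z|\le\rho]-\alpha$, and than each $\mathrm P[|Z-z_i|\le\gamma]$. Since $\mathcal A$ is atomless, it contains disjoint events
$$A_i\subset\{|Z-z_i|\le\gamma\},\qquad B\subset\{|Z|\le\rho\}$$
with $\mathrm P[A_i]=w$ and $\mathrm P[B]=\alpha-w(m+m')/2$. The complement $C$ of their union has positive probability. Take an $\mathcal A$-measurable $U$ with values in $[1,2]$ that is uniformly distributed given $C$. For $\epsilon>0$ define
$$H=h_i\ \text{ on }A_i,\qquad H=\epsilon\ \text{ on }B,\qquad H=U/\epsilon\ \text{ on }C.$$
Put $\delta=w(m-m')/2$. As $\epsilon\to0$,
$$\mathrm P[|H\eta-Z|\le\rho+\gamma]\ \ge\ wm+\mathrm P[B]\,\mathrm P[\epsilon|\eta|\le\gamma]\ \longrightarrow\ \alpha+\delta .$$
This gives (a) for small $\epsilon$.

Because $\eta\neq0$ a.s., the distribution function of $U\eta$ given $C$ is continuous, hence uniformly continuous. Therefore
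$$\sup_b\mathrm P\big[C\cap\{|H\eta-b|\le x\}\big]\le\sup_y\mathrm P\big[|U\eta-y|\le\epsilon x\mid C\big]=o(1).$$
If $S(b,x)\le m'$, we obtain
$$\mathrm P[|H\eta-b|\le x]\le wm'+\mathrm P[B]+o(1)=\alpha-\delta+o(1).$$
If $|b|>x+\gamma$, the same probability is at most $nw+\mathrm P[\epsilon|\eta|>\gamma]+o(1)$. Both bounds are uniform in $b$, and both are below $\alpha$ for small $\epsilon$. This proves (b). $\square$

**Remark 2** Let $z\in\mathbb R$ and $\rho>0$. In each of the following cases, some $Z\in M$ has $z$ in its support and satisfies $\mathrm P[|Z|\le\rho]>\alpha$:

1. $M$ contains some $X\ne0$, and $|z|\le\rho$;
2. $M$ contains an unbounded $X$.

Indeed, take $Z=zX/x_1$ for a support point $x_1\neq0$ of $X$. In case 1 choose $x_1$ with $\mathrm P[|X|\le|x_1|]>\alpha$. In case 2 choose $|x_1|$ large. $\square$

We now come to the main result.

**Theorem 2** *Assume (A), fix $\alpha\in(0,1)$, and let $M$ contain $1$ and a non-constant variable.*

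*(i) Suppose that $0<\mathrm P[\eta>0]<1$. The regression is slope-unbiased for all admissible $H$ if and only if $\eta$ is two-piece.*

*(ii) Suppose that $\mathrm P[\eta>0]\in\{0,1\}$ and that $M$ contains an unbounded variable. The regression is slope-unbiased for all admissible $H$ if and only if $G(a+b)\le G(a)+G(b)$ for all $a,b\ge0$.*

*In both cases the condition on $\eta$ gives slope-unbiasedness for every $\mathcal A$-measurable $H>0$.*

**Remark 3** The conditions do not involve the level, and the one in (i) does not involve the regressors. For errors of one sign in a model consisting of bounded variables, subadditivity is still sufficient. We do not determine the exact condition in that case. $\square$

*Proof of Theorem 2* (i) Sufficiency is Theorem 1. For necessity, note that $(b,x)\mapsto\mathrm P[|h\eta-b|\le x]$ is upper semicontinuous, by Fatou's lemma. So the set $\Theta(r)$ of maximizers of $\varphi(r,\cdot)$ on $[-1,1]$ is compact and non-empty. We claim that
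$$\bigcap_{r>0}\Theta(r)\ne\emptyset. \tag{5}$$

Suppose not. Then there are $r_1,\dots,r_n$ with $\bigcap_i\Theta(r_i)=\emptyset$. Take $n$ minimal, so that $n\ge2$, and choose
$$z_1=\dots=z_{n-1}\in\bigcap_{i<n}\Theta(r_i),\qquad z_n\in\Theta(r_n).$$
Use the notation of Lemma 2 with $\rho=1$ and $h_i=1/r_i$. No single $b\in[-1,1]$ maximizes all $\varphi(r_i,\cdot)$. Hence there is an $m'$ with
$$\max_{|b|\le1}S(b,1)=\max_{|b|\le1}\sum_i\varphi(r_i,b)\ <\ m'\ <\ \sum_i\varphi(r_i,z_i)=m .$$
By upper semicontinuity and compactness, there is a $\gamma>0$ such that
$$S(b,1+\gamma)\le m'\qquad\text{for all }|b|\le1+2\gamma. \tag{6}$$

Let $X\in M$ be non-constant. Choose support points $x_1<x_2$ of $X$ with $\mathrm P[x_1\le X\le x_2]>\alpha$. Let $Z\in M$ be the affine function of $X$ with value $z_1$ at $x_1$ and value $z_n$ at $x_2$. Then all $z_i$ lie in the support of $Z$, and $\mathrm P[|Z|\le1]>\alpha$. By (6), Lemma 2 with $x=1+\gamma$ yields an admissible $H$ such that
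$$q_\alpha(|H\eta-Z|)\le1+\gamma<q_\alpha(|H\eta-b|)\qquad\text{for every }b\in\mathbb R .$$
This contradicts slope-unbiasedness and proves (5).

Let $\theta$ lie in the intersection (5). Then $\varphi(r,\theta)\ge G(r)\to1$ as $r\to\infty$. If $|\theta|=1$, this would force $\eta$ to have only one sign. Hence $|\theta|<1$, and Lemma 1 shows that $\eta$ is two-piece.

(ii) Replacing $\eta$ by $-\eta$, we may assume $\eta>0$. By right-continuity of $G$, subadditivity is equivalent to
$$\mathrm P[|\eta-z|\le\rho]\le G(2\rho)\qquad\text{for all }z\in\mathbb R,\ \rho>0. \tag{7}$$
If (7) holds, conditioning gives
$$\mathrm P[|H\eta-Z|\le x]\le\mathrm P[H\eta\le2x]=\mathrm P[|H\eta-x|\le x].$$
As in Theorem 1, the constant $q_\alpha(H\eta)/2$ is then a solution.

Suppose that (7) fails at $(z,\rho)$. Choose $\gamma>0$ with
$$m':=G(2\rho+3\gamma)<m:=\mathrm P[|\eta-z|\le\rho].$$
Take $Z$ from Remark 2, and apply Lemma 2 with $n=1$, $h_1=1$, $z_1=z$ and $x=\rho+\gamma$. For $|b|\le x+\gamma$ we have $S(b,x)\le G(2x+\gamma)=m'$. So for the resulting $H$, the variable $Z$ does strictly better than every constant. $\square$

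**Example 1**

*Log-concavity is not sufficient.* Let $f(x)=\frac12$ on $[-1,0]$ and $f(x)=\frac12e^{-x}$ for $x>0$. This density is log-concave, with mode and median $0$. If it were two-piece, it would have skewness $0$ and be symmetric. So in every model covered by Theorem 2 (i), some $H$ biases the slopes.

*For one sign, unimodality is not necessary.* Let $\eta$ be uniform on $[0,1]\cup[2,3]$. An interval of length $L$ has probability at most $\min(L,1)/2$ if it meets only one piece, and at most $\min(L-1,2)/2$ if it meets both. The larger of these numbers is $G(L)$. Thus (7) holds, and the slopes are unbiased for every $H$. $\square$

## 4 Least Quantile Regression with Arbitrary Errors

We return to (1) and ask by how much it can fail. Let $\mathrm P[\eta=0]=0$ throughout this section, and put
$$c_\alpha(M)=\inf\Big\{\frac{q_\alpha(|H\eta-Z|)}{q_\alpha(H|\eta|)}:\ Z\in M,\ H\text{ admissible}\Big\}.$$
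The regression is unbiased for all admissible $H$ exactly when $c_\alpha(M)=1$. Define
$$\kappa=\inf\big\{\rho/r:\ \rho,r>0,\ z\in\mathbb R,\ \mathrm P[|\eta-z|\le\rho]>G(r)\big\},$$
and define $\kappa_0$ in the same way under the restriction $|z|\le\rho$. Then $0\le\kappa\le\kappa_0$ and $1/2\le\kappa_0\le1$. By right-continuity of $G$, every bounded interval $I$ satisfies
$$\mathrm P[\eta\in I]\le G\Big(\frac{|I|}{2\kappa}\Big)\ \text{ if }\kappa>0,\qquad \mathrm P[\eta\in I]\le G\Big(\frac{|I|}{2\kappa_0}\Big)\ \text{ if }0\in I. \tag{8}$$

**Theorem 3** *Assume (A), fix $\alpha\in(0,1)$, and let $M\ne\{0\}$.*

*(i) We have $\kappa\le c_\alpha(M)\le\kappa_0$.*

*(ii) If $M$ contains an unbounded variable, then*
$$c_\alpha(M)=\kappa=\inf_{0<\beta<1}\ \inf_{z\in\mathbb R}\ \frac{q_\beta(|\eta-z|)}{q_\beta(|\eta|)}. \tag{9}$$

*(iii) The regression is unbiased for all admissible $H$ if and only if $\eta$ has a symmetric unimodal density.*

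By (9), the worst heteroscedasticity at one level does exactly as much harm as the worst level in the homoscedastic location problem.

*Proof* If $\kappa>0$, conditioning and (8) give, for any $\mathcal A$-measurable $Z$ and $H>0$,
$$\mathrm P[|H\eta-Z|\le x]\le \mathrm E\Big[G\Big(\frac{x}{\kappa H}\Big)\Big]=\mathrm P[\kappa H|\eta|\le x],\qquad x\ge0. \tag{10}$$
Hence $c_\alpha(M)\ge\kappa$.

Now let $\mathrm P[|\eta-z|\le\rho]>G(r)$, and suppose that one of the cases of Remark 2 applies. Use Lemma 2 with $n=1$, $h_1=1$, $z_1=z$, $x=r$, $m'=G(r)$ and $b=0$. It gives $c_\alpha(M)\le(\rho+\gamma)/r$ for every $\gamma>0$. This proves (i) and the first equality in (9).

If $G(r)<\beta<\mathrm P[|\eta-z|\le\rho]$, then $q_\beta(|\eta-z|)\le\rho$ and $q_\beta(|\eta|)>r$. Conversely, if $\rho>q_\beta(|\eta-z|)$ and $0<r<q_\beta(|\eta|)$, then $\mathrm P[|\eta-z|\le\rho]\ge\beta>G(r)$. This proves the second equality.

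In (iii), sufficiency follows from Theorem 1. If $c_\alpha(M)=1$, then $\kappa_0=1$ by (i). By (8), Lemma 1 then applies with $\theta=0$. $\square$

Next we show that (1) can be nearly true only for a nearly symmetric unimodal error. Let $\hat G$ be the least concave majorant of $G$ on $[0,\infty)$. Since $G(r)\le G(a)+r/a$ for every $a>0$, we have $\hat G(0+)=0$. Also $\hat G(\infty)=1$. With $\hat G'_-$ denoting the left derivative,
$$v(x)=\tfrac12\hat G'_-(|x|),\qquad v(0)=\infty,$$
is therefore a symmetric unimodal probability density. This is Grenander's construction [7], applied to $|\eta|$.

The first lemma adapts a standard argument for approximately midpoint convex functions (cf. [11]).

**Lemma 3** *We have $0\le\hat G-G\le2(1-\kappa_0)$.*

*Proof* For $y,y'\ge0$, apply (8) to $[-y,y']$ and $[-y',y]$ and add. This gives
$$G(y)+G(y')\le2\,G\Big(\frac{y+y'}{2\kappa_0}\Big). \tag{11}$$
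The function $\hat G$ is the supremum of the chords of $G$. Let $\ell$ be the affine function that agrees with $G$ at $a$ and $b$, where $0\le a<b$. If $\ell(0)<0$, the chord over $[0,b]$ lies above $\ell$. So we may assume $\ell(0)\ge0$, and then the slope of $\ell$ lies in $[0,1/b]$.

Put $\Delta=\sup_{[a,b]}(\ell-G)$, and let $y\in[a,b]$. If $\kappa_0y\le a$, then $G(y)\ge\ell(a)\ge\ell(\kappa_0y)$. Otherwise $\kappa_0y$ is the midpoint of one of the endpoints $a,b$ and another point of $[a,b]$. Then (11) gives $G(y)\ge\ell(\kappa_0y)-\Delta/2$. In both cases
$$\ell(y)-G(y)\le\ell(y)-\ell(\kappa_0y)+\Delta/2\le1-\kappa_0+\Delta/2 .$$
Taking the supremum, we get $\Delta\le2(1-\kappa_0)$. $\square$

The second lemma turns (8) into a bound for log-likelihood ratios. Its proof integrates a comparison of excess masses, a notion taken from [10].

**Lemma 4** *We have $0<v(\eta)<\infty$ a.s. Let $c>0$, and let $u$ be a probability density with $0<u(\eta)<\infty$ a.s. Suppose that each non-empty set $I_t=\{u\ge t\}$, $t>0$, is an interval with $\mathrm P[\eta\in I_t]\le G(|I_t|/(2c))$. If $\log(u/v)(\eta)$ has an integrable negative part, then*
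$$\mathrm E\Big[\log\frac{u(\eta)}{v(\eta)}\Big]\le\log\frac1c .$$

*Proof* For $t>0$ we have $J_t:=\{v\ge t\}=[-r_t,r_t]$, where $r_t$ is the largest maximizer of $\hat G(r)-2tr$.

We claim that $G(r_t)=\hat G(r_t)$. Otherwise $r_t>0$, and by upper semicontinuity of $G$, a short chord of $\hat G$ around $r_t$ still lies above $G$. By minimality, $\hat G$ is then affine near $r_t$. So $r_t$ is not the largest maximizer, a contradiction. Consequently,
$$\mathrm P[\eta\in J_t]-t|J_t|\ \ge\ G(r)-2tr\qquad\text{for all }r\ge0,\ t>0. \tag{12}$$
Letting $t\to0$ and then $r\to\infty$ shows that $v(\eta)>0$ a.s. Finiteness follows from $\eta\ne0$ a.s.

Use (12) with $ct$ in place of $t$ and with $r=|I_t|/(2c)$. This gives
$$\mathrm P[\eta\in I_t]-t|I_t|\le\mathrm P[\eta\in J_{ct}]-ct|J_{ct}|,$$
that is,
$$\mathrm P[\eta\in I_t\setminus J_{ct}]+ct|J_{ct}|\ \le\ \mathrm P[\eta\in J_{ct}\setminus I_t]+t|I_t| .$$
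Integrate over $(0,\infty)$ with respect to $dt/t$. Since $u$ and $v$ are densities, $\int|I_t|\,dt=\int c|J_{ct}|\,dt=1$. With $\xi=\log\big(c\,u(\eta)/v(\eta)\big)$, Tonelli's theorem yields $\mathrm E[\xi^+]+1\le\mathrm E[\xi^-]+1$. As $\mathrm E[\xi^-]<\infty$, we conclude that $\mathrm E[\xi]\le0$. $\square$

For $p\in[0,1]$ write $k(p)=\log2+p\log p+(1-p)\log(1-p)$, with $0\log0=0$.

**Theorem 4** *Let $\mathrm P[\eta=0]=0$. Let $F$ be the distribution function of $\eta$, and $F^*$ that of the symmetric unimodal density $v$.*

*(i) We have*
$$\sup_x|F(x)-F^*(x)|\ \le\ \sqrt{\tfrac12\log(1/\kappa_0)}+2(1-\kappa_0).$$
*If $\eta$ is symmetric, the left-hand side is at most $1-\kappa_0$.*

*(ii) With $p=\mathrm P[\eta>0]$, we have $\kappa_0\le e^{-k(p)}$.*

*(iii) If $\eta$ has a unimodal density $f$, with any mode, then*
$$\kappa\ \le\ \exp\Big(-\int f\log\frac fv\Big).$$

**Remark 4** Under (A), Theorem 3 allows us to replace $\kappa_0$ in (i) and (ii) by $c_\alpha(M)$, for any $M\neq\{0\}$ and any $\alpha$. If $M$ contains an unbounded variable, we may also replace $\kappa$ in (iii) by $c_\alpha(M)$. $\square$

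*Proof of Theorem 4* Fix $x\ge0$, and put
$$T=1-F^*(x),\qquad T_+=\mathrm P[\eta>x],\qquad T_-=\mathrm P[\eta<-x].$$
For $\lambda\ge0$ consider the density
$$u=\frac{v\,\exp(-\lambda\mathbf 1_{(x,\infty)})}{1-T+Te^{-\lambda}} .$$
Its level sets are intervals containing $0$. By (8) and Lemma 4,
$$-\lambda T_+-\log(1-T+Te^{-\lambda})\le\log(1/\kappa_0). \tag{13}$$
Hoeffding's lemma [8] gives $\log(1-T+Te^{-\lambda})\le-\lambda T+\lambda^2/8$. If $T>T_+$, take $\lambda=4(T-T_+)$. We obtain in all cases
$$T-T_+\le d:=\sqrt{\tfrac12\log(1/\kappa_0)} .$$
By reflection, also $T-T_-\le d$. Moreover, $T_++T_--2T=\hat G(x)-G(x)$. Lemma 3 now gives
$$-d\ \le\ T_\pm-T\ \le\ d+2(1-\kappa_0).$$
If $\eta$ is symmetric, then $T_\pm-T=(\hat G(x)-G(x))/2\in[0,1-\kappa_0]$. Since $F^*$ is continuous, (i) follows.

For (ii), we may assume $p\le1/2$ by reflection. At $x=0$ we have $T=1/2$ and $T_+=p$. The supremum of the left-hand side of (13) over $\lambda\ge0$ is then $k(p)$.

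For (iii), we may assume $\kappa>0$. Apply Lemma 4 with $u=f$ and $c=\kappa$, using (8). The negative part is integrable because $\mathrm E[(\log(v/f)(\eta))^+]\le\mathrm E[(v/f)(\eta)]\le1$. $\square$

The following example shows that (ii) and (iii) are sharp, and that the leading term in (i) is sharp as $\kappa_0\to1$.

**Example 2** Let $\eta$ be two-piece with $\mathrm P[\eta>0]=p\in(0,1)$ and $\mathrm P[V>r]=(1+r)^{-a}$, where $a>0$. Put $\bar p=1-p$. By (3), the largest probability of an interval of length $2\rho$ is $1-(1+\rho)^{-a}$, and it is attained by an interval containing $0$. Furthermore, $1-G(r)=N(r)^{-a}$, where
$$N(r)=\Big(p\big(1+\tfrac r{2p}\big)^{-a}+\bar p\big(1+\tfrac r{2\bar p}\big)^{-a}\Big)^{-1/a}.$$
Hence $\kappa=\kappa_0=\inf_{r>0}(N(r)-1)/r$. Power means of negative order are concave, and $N(0)=1$. So the infimum is the limit as $r\to\infty$, and
$$\kappa=\kappa_0=\tfrac12\big(p^{1+a}+\bar p^{\,1+a}\big)^{-1/a}\ \longrightarrow\ e^{-k(p)}\qquad(a\to0).$$
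Thus (ii) cannot be improved for any $p\in(0,1)$.

Since $v$ is symmetric, the log-sum inequality gives $\int f\log(f/v)\ge k(p)$. So both sides of (iii) tend to $e^{-k(p)}$.

Finally, $F$ has distance at least $|p-\frac12|$ from every continuous symmetric distribution function, while $k(p)\sim2(p-\frac12)^2$ as $p\to\frac12$. Hence the factor $\frac12$ under the root in (i) cannot be lowered, whichever symmetric unimodal density replaces $v$. $\square$

## 5 Comparison with Least MAD and Least Squares Regression

In [14], least MAD and least squares regression are found to be less sensitive to the shape of the error than least quantile regression. For full unbiasedness, this has a precise form.

**Proposition 1** *Let $\eta$ be independent of $(Z,H)$, with $H>0$, $\mathrm P[\eta=0]=0$ and $\kappa>0$. Let $\sigma$ be a positively homogeneous functional of non-negative random variables that is monotone in the stochastic order. Then*
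$$\sigma(|H\eta-Z|)\ge\kappa\,\sigma(H|\eta|).$$

*Proof* By (10), $|H\eta-Z|$ is stochastically larger than $\kappa H|\eta|$. $\square$

This covers the mean, the root mean square and their trimmed versions. In the setting of Theorem 3 (ii), no such criterion has a smaller best constant than a quantile. For the slopes, however, the comparison can go the other way.

**Proposition 2** *Let $\eta$ be square integrable, independent of $\mathcal A$, and two-piece with skewness $\theta\ne0$. Let $M$ consist of square integrable variables and contain $1$ and a non-constant admissible $H$. For $Y=Z_0+H\eta$, least quantile regression is slope-unbiased, but least squares and least MAD regression are not.*

*Proof* The first statement follows from Theorem 1. The conditional mean of $Y$ given $\mathcal A$ is $Z_0+2\theta\,\mathrm E[V]H$. The conditional median is $Z_0+q_{1/2}(\eta)H$, and it is unique because the density of $\eta$ is unimodal. Both functions lie in $M$, so they are the unique least squares and least MAD solutions. Since $\mathrm P[\eta>0]\ne1/2$, we have $q_{1/2}(\eta)\neq0$. Thus each solution differs from $Z_0$ by a non-zero multiple of the non-constant variable $H$. $\square$

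The three methods aim at different features of the conditional distribution. For a two-piece error, $Z_0$ is a conditional mode, and least quantile regression recovers it up to the constant $\theta s$ at every level.
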